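# On Buffered Push-Sum Federated Learning: A Sharp Threshold for Capture by the Slowest Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Push-sum weights are used in asynchronous decentralized federated learning to keep fast clients from dominating training. PushCen-ADFL (Bai, Dong and Qin, 2026) combines them with a bounded, sender-deduplicated buffer, which deletes messages together with their weights. We ask which objective this combination minimizes. For Poisson clocks and exact messages, we prove that it minimizes a weighted average of the local losses, and that the weights undergo a discontinuous transition.

Consider $N$ clients under uniform gossip, all but a fixed number running at unit speed. There is an explicit critical speed $r_c$, depending only on the fanout and the buffer size. If all clients are faster than $r_c$, the weights become uniform in total variation as $N\to\infty$. If a unique slowest client is slower than $r_c$, its weight tends to **one**, and this takeover occurs on the time scale $\log N$. For fanout 10 and buffer size 16, the critical slowdown is a factor of about 7.6. On any fixed network, deduplication alone causes the same takeover as one client slows down.

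## 1 Introduction

Decentralized federated learning trains a common model through exchanges between neighbors. In its asynchronous form, each client proceeds at its own pace. This removes waiting, but it can change the problem being solved, because a client that updates more often usually receives more weight in the objective [2, 3].

PushCen-ADFL [1] addresses this with push-sum [4]. Each model carries a mass, a client splits its mass whenever it sends, and received models are averaged in proportion to their masses. Messages wait in a buffer that keeps at most one entry per sender and at most $L$ entries in total.

These two mechanisms interact. A message deleted from a buffer takes its mass with it, whereas mass held by an idle client is safe. The conservation lemma of [1] checks splitting and aggregation but omits deletion, so it does not hold for the stated buffer rule. The convergence bound of [1] also contains an additive heterogeneity term, large enough to admit a stationary point of any single local loss. This leaves the following question:

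*Whose loss does buffered push-sum minimize when clients run at different speeds?*

Our contributions are as follows.

- We identify the effective objective on every strongly connected network and prove convergence to its stationary points with no error floor (Theorem 1).
- We find the exact speed below which the slowest client captures the whole objective of a large network (Theorem 2). This is the main result. The weight of such a client is $1-o(1)$, whereas weighting by update counts would give it $\Theta(1/N)$.
- We show that a slow enough client captures any fixed network, even with unlimited buffer capacity (Theorem 3).
- We determine the buffer size that prevents capture in a large network. We also show that merging evicted messages removes all dependence on speeds (Proposition 4).

## 2 Related Work

### 2.1 Asynchronous and Lossy Push-Sum

Assran and Rabbat [2] show that asynchronous gradient-push with reliable delivery minimizes an objective weighted by each client's accumulated stepsizes. Mahran et al. [3] remove the analogous bias of server-based SGD by rescaling stepsizes. GoSGD [5], like [1], takes gradient steps on the model itself and mixes with push-sum weights.

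A second line of work allows message loss. Gerencsér and Hendrickx [6] prove that lossy push-sum reaches a random consensus value and bound its error for two nodes. Gerencsér and Gerencsér [7] bound the consensus rate by a gap between Lyapunov exponents. Hewa Kaluannakkage and Buyya [8] observe geometric decay of the mass in federated learning over lossy links. Running sums restore lost mass at the price of memory for each link [9]. These works do not determine how loss redistributes weight among clients that keep taking gradient steps.

### 2.2 Directed Polymers

We represent a model as an average over weighted paths, that is, as a directed polymer. Derrida and Spohn [10] treat polymers on trees, and Comets et al. [11] treat complete graphs. The closest analogue of our transition is due to Madras and Yıldırım [12]. They show that the free energy of a tree with a defect branch is the larger of the defect and bulk values. From this literature we borrow fractional moments and superadditivity by Jensen's inequality (see [13]). The exponent $\kappa$ below is of the kind found by Derrida and Hilhorst [14] for nearly triangular random matrices.

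On a tree, a path that leaves the defect never returns. Here paths return to the slow client indefinitely, and the disorder is generated by interacting queues. Controlling these returns, uniformly in time and in $N$, is the main technical step.

## 3 Problem Formulation

Client $i\in\{1,\dots,N\}$ has a loss $f_i$ and an independent Poisson clock of rate $r_i>0$. It starts with the common model $w^0$, mass $1$ and an empty buffer. Fix a fanout $1\le d\le N-1$ and a capacity $L\ge1$, and put $D=d+1$.

Number the clock rings, called *events*, by $n=1,2,\dots$. At event $n$, the active client $i_n$ does the following.

1. It computes the total mass $S$ and the mass-weighted average $v_n$ of its own model and its buffered models. It then clears the buffer.
2. It sets its model to $w_n=v_n-\eta g_n$, where $g_n$ is a stochastic gradient of $f_{i_n}$ at $v_n$.
3. It keeps mass $S/D$ and sends $(w_n,S/D)$ to $d$ distinct other clients.

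A recipient deletes any buffered message from the same sender and appends the new one. If it then has more than $L$ messages, it deletes the oldest.

This is the protocol of [1] with one local step and immediate delivery. Compression and regularization are switched off to isolate the effect of aggregation.

Recipient sets are drawn independently, from a law that depends only on the sender. Let $\Pi_{ij}=\Pr(j\text{ is a recipient of }i)/d$. We assume that the stochastic matrix $\Pi$ is irreducible. *Uniform gossip* means that recipient sets are uniformly random.

## 4 Capture in Buffered Push-Sum

### 4.1 Overview

Suppose most clients run at unit speed. Their buffers overflow, so their total mass decays exponentially, at a rate that does not vanish as $N$ grows. A client of speed $r$ divides its own mass by $D$ at each of its events, so the part it retains decays at rate $r\log D$. If this second rate is the smaller one, the slow client's messages overwhelm their recipients, while the messages it receives barely move its model.

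### 4.2 The Critical Speed

Define
$$
M(u)=\frac1u\left[1+d-d\Big(\frac{d}{d+u}\Big)^{L}\right],\qquad u>0 .
$$
There is a unique $u_*\in(0,1)$ with $M(u_*)=D$. The critical speed is
$$
\boxed{\;r_c(d,L)=\max_{u_*\le u\le 1}\ \frac{1-u}{\log M(u)}\;}\tag{1}
$$
Appendix B shows that $0<r_c<1$ and that, for fixed $d$,
$$
r_c\sim\frac{(d/D)^{L+1}}{\log D}\qquad(L\to\infty).\tag{2}
$$

### 4.3 Convergence Analysis

#### 4.3.1 Assumptions

**Assumption 1: Smoothness.** Each $f_i$ is $\beta$-smooth and bounded below.

**Assumption 2: Stochastic gradients.** Gradients are computed from fresh samples, independent of all clocks and recipient sets. They are unbiased and have second moment at most $G^2$.

Smoothness, unbiasedness and the moment bound are also assumed in [1]. We need these assumptions only for inequality (3).

#### 4.3.2 Reference model and influence

As in [1], let $\bar w(t)$ be the mass-weighted average of all held and buffered models at time $t$. Unrolling the updates gives
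$$
\bar w(t)=w^0-\eta\sum_s c_s(t)\,g_s .
$$
The sum runs over events up to time $t$. The coefficients $c_s(t)\in[0,1]$ depend only on clocks and recipient sets. The *influence* of client $i$ and its *effective weight* are
$$
I_i(t)=\mathbb E\sum_{s:\,i_s=i}c_s(t),\qquad \pi_i=\lim_{t\to\infty}\frac{I_i(t)}{\sum_j I_j(t)} .
$$

#### 4.3.3 Main theorems

**Theorem 1 (Effective objective).** *The weights $\pi_i$ exist and are positive. Let $F_\pi=\sum_i\pi_if_i$. Under Assumptions 1 and 2, for all $\eta>0$ and $T\ge1$,*
$$
\frac1T\sum_{n=1}^T\mathbb E\|\nabla F_\pi(w_n)\|^2\le C\left(\frac{F_\pi(w^0)-\inf F_\pi}{\eta T}+\eta\right).\tag{3}
$$
*The constant $C$ depends only on $\beta$, $G$ and the network parameters.*

**Theorem 2 (Sharp capture threshold).** *Consider uniform gossip. Fix $d$, $L$, $m\ge1$ and speeds $r_1\le\dots\le r_m$, and let $r_i=1$ for $m<i\le N$.*

*(i) Suppose $r_1<r_c$, and also $r_1<r_2$ if $m\ge2$. There are $\kappa\in(0,1]$ and $C$, independent of $N$ and $t$, such that for all large $N$ and all $t\ge0$,*
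$$
|I_1(t)-r_1t|+\sum_{i\ne1}I_i(t)\le C\big(\log N+tN^{-\kappa}\big).\tag{4}
$$
*In particular, $\pi_1=1-O(N^{-\kappa})$. If $m=1$, any $\kappa\in(0,1]$ with $r_1(D^\kappa-1)<\kappa(1-u_*)$ is admissible.*

*(ii) If $r_1>r_c$, then $\sum_i|\pi_i-1/N|\to0$ as $N\to\infty$.*

**Remark.** In case (i), the other clients take about $Nt$ gradient steps by time $t$. Once $t\gg\log N$, all these steps together count for less than the $r_1t$ steps of client 1. A client that is only 1% faster than client 1 receives vanishing weight. Since $\|\nabla f_1-\nabla F_\pi\|\le2G(1-\pi_1)$, inequality (3) shows that the local models approach stationarity for $f_1$ alone, up to $O(N^{-\kappa})$ in gradient norm.

**Theorem 3 (Capture on every network).** *Fix $N$, the recipient laws, the speeds $r_2,\dots,r_N$ and any $L\le\infty$. Then $\pi_1=1-O(r_1)$ as $r_1\to0$.*

Now consider a *merging* rule. Instead of deleting a message, the recipient averages it into its own model by mass and adds the two masses. This needs no extra memory or communication.

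**Proposition 4 (Merging).** *Under the merging rule, Theorem 1 holds with $\pi$ equal to the stationary distribution of $\Pi$, for all speeds. For uniform gossip, $\pi_i=1/N$ exactly.*

Under uniform gossip, mass splitting therefore cancels speed differences exactly, as [1] intends, provided that nothing is deleted.

## 5 Numerical Values of the Threshold

The table evaluates (1) for fanout $d=10$. The defaults in [1] are $d=10$ and $L=16$. In each column the maximum in (1) is attained at $u_*$.

| Buffer size $L$ | 8 | **16** | 32 | 64 |
|---|---|---|---|---|
| $1-u_*$ | 0.741 | **0.315** | 0.0498 | 0.00206 |
| Critical speed $r_c$ | 0.309 | **0.131** | 0.0208 | 0.00086 |
| Critical slowdown $1/r_c$ | 3.2 | **7.6** | 48 | 1160 |

By (2), the smallest buffer that protects a large network from a client of speed $r$ has size
$$
L=\frac{\log(1/r)}{\log(1+1/d)}+O_d(1).
$$
These are values of the formula, not training experiments. We make no claim about which phase the experiments of [1] lie in.

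## 6 Conclusion

Deleting buffered messages can reverse the usual bias of asynchronous learning. Below an explicit speed, the slowest client determines the objective of the whole network. Above it, the bias vanishes as the network grows. Our analysis assumes Poisson clocks and exact messages, and the constant in (3) is not optimized in $N$. The case $r_1=r_c$ and ties for the slowest speed below $r_c$ remain open.

## A Appendix Overview

Appendix B establishes the properties of $M$ and $r_c$. Appendix C gives the path representation, five lemmas and the proofs of the main results. The constants $c,C>0$ may change from line to line.

We use one external result, Biggins' theorem [15]. Consider a supercritical branching random walk that cannot die out. Let $\hat m(v)=\mathbb E\sum e^{vX}$, where the sum runs over the displacements $X$ of one individual's children, and suppose that $\hat m(v)<\infty$ for some $v>0$. If
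$$J=\inf_{v\ge0}\{\log \hat m(v)-v\mu\}>0,$$
then almost surely $e^{nJ+o(n)}$ individuals of generation $n$ have position at least $n\mu$.

## B Analysis of the Critical Speed

Let $\Gamma$ be a sum of $L$ independent exponential variables of rate $d$. Then
$$
M(u)=\int_0^\infty e^{-ut}\big(1+d\Pr(\Gamma>t)\big)\,dt.\tag{5}
$$
So $M$ is strictly decreasing and strictly log-convex, with $M(0+)=\infty$ and $1<M(1)<D$. This gives the existence and uniqueness of $u_*$, and $r_c>0$. Since $\log M(u)>-\log u\ge1-u$, we also have $r_c<1$.

Put
$$\mu(u)=-M'(u)/M(u),\qquad J(u)=\log M(u)-(1-u)\mu(u).$$
Then $J'=-(1-u)\mu'>0$ on $(0,1)$, and the ratio in (1) has derivative $-J/\log^2M$. A maximizer $\hat u<1$ therefore satisfies either $J(\hat u)=0$, or $\hat u=u_*$ and $J(\hat u)\ge0$. In both cases, substitution gives
$$
\frac{J(\hat u)-\log D}{\mu(\hat u)}=-r_c\log D,\qquad J(u)>0\ \text{ for }\hat u<u<1.\tag{6}
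$$

The equation for $u_*$ reads $1-u_*=(d/D)\,(d/(d+u_*))^L$. It forces $u_*\ge1/D$, so $1-u_*$ is exponentially small in $L$. Hence $1-u_*\sim(d/D)^{L+1}$. Finally,
$$\frac{1-u_*}{\log D}\le r_c\le\frac{1-u_*}{\log M(1)},$$
and $M(1)\to D$ as $L\to\infty$. This proves (2).

## C Detailed Convergence Analysis

### C.1 Notation and Event-Driven Model

**Ranks.** The *rank* of a buffered message is the number of distinct senders that have written to its buffer since it arrived. The message is deleted exactly when its rank reaches $L$ or its own sender writes to that buffer again. Its fate thus depends only on later events.

**Tokens.** Each client starts by holding one token. At an event, every token held or buffered by the active client is replaced by $D$ copies. One copy is held, and one goes into each outgoing message. Deleting a message deletes its tokens.

Give a token that has passed through events $s_1,\dots,s_K$ the mass $D^{-K}$ and the model $w^0-\eta\sum_k g_{s_k}$. By induction, each client and each message has the total mass and the mass-weighted average model of its tokens. Hence $c_s(t)$ is the probability that a token, drawn at time $t$ in proportion to mass, has passed through $s$.

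**Lineages.** The marks (active client, recipient set) of the events are i.i.d. Extend them to all indices in $\mathbb Z$. Link $s$ to $s'$ if $s'$ is the next event of the same client, or if $s'$ consumes a message sent at $s$. Add a source $\circ$, regarded as having index $0$, linked to each client's first event of positive index.

A *lineage* from $a$ to $b$ is a random path from $a$ to $b$, drawn with probability proportional to $D^{-\#\text{links}}$. Let $p_{a,b}(s)$ be the probability that it visits $s$, or $0$ if no path exists. The token description gives
$$
w_n=w^0-\eta\sum_{s=1}^n p_{\circ,n}(s)\,g_s.\tag{7}
$$

### C.2 Key Quantities

Let $K_i$ count the events of client $i$ that a token has passed through. For $x\in(0,\infty)^N$, give the token the *weight* $\prod_i x_i^{K_i}$. Let $Z_t(x)$ be the total weight at time $t$, and put
$$\Psi_t(x)=\mathbb E\log Z_t(x).$$
We write $Z_t^0$ and $\Psi^0_t$ when all $x_i=1/D$. Then $Z^0_t$ is the total mass, which is nonincreasing in $t$.

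### C.3 Key Lemmas

In Lemmas 1 and 2, constants may depend on the network, and $\|\cdot\|_2$ denotes the $L^2$ norm of a random variable.

**Lemma 1 (Lineages forget their endpoints).** *The limit $c_s=\lim_k p_{s-k,s+k}(s)$ exists almost surely. For some $\rho<1$ and all $k\ge0$ and $1\le s\le n$,*
$$
\|c_s-p_{s-k,s+k}(s)\|_2\le C\rho^k,\qquad \|c_s-p_{\circ,n}(s)\|_2\le C(\rho^s+\rho^{n-s}).\tag{8}
$$
*Moreover, $\alpha_i=\mathbb E[c_s\mathbf 1\{i_s=i\}]$ is positive and does not depend on $s$.*

*Proof.* **Step 1: good blocks.** Fix a closed walk $j_1\to\dots\to j_\ell\to j_1$ in the graph of $\Pi$ that visits every client. Partition $\mathbb Z$ into blocks of $2\ell$ events. Call a block *good* if its active clients make two laps of this walk, each sending to the next. Its $\ell$-th event is its *hub*. Blocks are good independently, with a fixed positive probability. Let $B(a,b)$ count the good blocks strictly between $a$ and $b$.

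Consecutive events of a good block are linked, and every client is active in each lap. So any event before the block is joined by a path to any event after it. Every such path enters the block at some $f$ in the first lap and leaves it from some $e$ in the second.

Each event has at most $D$ outgoing links, so the sum of $D^{-\#\text{links}}$ over paths from $f$ to $e$ is at most $1$. The path through all consecutive events contributes at least $D^{-2\ell}$ and visits the hub. Condition on a lineage outside the good blocks it crosses, and on its entry and exit points. It then visits their hubs independently, each with probability at least $D^{-2\ell}$.

**Step 2: exchanging segments.** Take independent lineages from $a$ to $b$ and from $a'$ to $b'$, where $a\vee a'\le s\le b\wedge b'$. Exchanging their segments between the first and last common vertices is an involution that preserves the joint law. If they meet both before and after $s$, it exchanges their indicators of visiting $s$. With $\omega=1-D^{-4\ell}$, Step 1 gives
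$$
|p_{a,b}(s)-p_{a',b'}(s)|\le\omega^{B(a\vee a',s)}+\omega^{B(s,b\wedge b')}.\tag{9}
$$
The counts $B$ are binomial, so (9) proves both convergence and (8).

The sequence $(c_s,i_s)$ is stationary by construction. At a hub, $c_s\ge D^{-2\ell}$. Choosing the walk with $j_\ell=i$ shows that $\alpha_i>0$. ∎

**Lemma 2 (Influence rates).** *We have $I_i(t)=\alpha_i t\sum_jr_j+O(1)$. Hence $\pi_i=\alpha_i/\sum_j\alpha_j$.*

*Proof.* Suppose that $n$ events have occurred by time $t$. Then $c_s(t)$ is a mixture of the numbers $p_{\circ,e}(s)$, where $e$ ranges over the last vertices of the existing tokens. If $B(s,n+1)\ge2$, every such $e$ comes after the hub of the last completed good block. Thus (9) gives
$$|c_s(t)-c_s|\le\omega^{B(0,s)}+\omega^{B(s,n+1)-1}.$$
This bound is trivial if $B(s,n+1)\le1$. The count $n$ is independent of the marks and has mean $t\sum_jr_j$. The expected sum of the errors over $1\le s\le n$ is bounded, which proves the claim. ∎

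**Lemma 3 (Tilting).** *For $h\in\mathbb R^N$ and $0<\theta\le1$:*

*(a)* $\ \sum_ih_iI_i(t)\le\Psi_t\big((e^{h_i}/D)_i\big)-\Psi_t^0$;

*(b)* $\ \sum_iI_i(t)\ge-\Psi_t^0/\log D$;

*(c)* $\ \Psi_t(x)\le\theta^{-1}\Psi_t\big((x_i^\theta)_i\big)$.

*Proof.* Let $\langle\cdot\rangle$ average over tokens by mass, so that $I_i(t)=\mathbb E\langle K_i\rangle$. Part (a) is Jensen's inequality applied to $Z_t((e^{h_i}/D)_i)/Z_t^0=\langle e^{\sum_i h_iK_i}\rangle$. Part (b) holds because every token satisfies $D^{-\sum_i K_i}\le Z_t^0$. Part (c) is subadditivity of $z\mapsto z^\theta$. ∎

The next two lemmas use the setting of Theorem 2. Clients $i>m$ are called *regular*. Constants are now independent of $N$ and $t$.

**Lemma 4 (Upper bound).** *Fix $u\in(0,1)$ and $x_1,\dots,x_m>0$. Let $x_i=1/M(u)$ for regular $i$. Suppose that $\kappa\in(0,1]$ and $\nu=r_1(x_1^{-\kappa}-1)$ satisfy*
$$
\nu<\kappa(1-u),\qquad \nu+r_j(x_j^\kappa-1)<0\quad(2\le j\le m).\tag{10}
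$$
*Then, for all large $N$ and all $t$,*
$$\Psi_t(x)\le t\,r_1\log x_1+C(\log N+tN^{-\kappa}).$$
*Condition (10) holds for all small $\kappa$ whenever*
$$
r_1\log x_1>\max\{u-1,\ r_2\log x_2,\dots,r_m\log x_m\}.\tag{11}
$$

*Proof.* The last claim follows by differentiating at $\kappa=0$.

**Step 1: a potential for the regular clients.** Put $q=d/(d+u)$ and $\varphi_k=1-q^{L-k}$ for $0\le k\le L$. Then
$$
\frac{1+d\varphi_0}{M(u)}=u,\qquad d(\varphi_k-\varphi_{k+1})=u(1-\varphi_k).\tag{12}
$$
Let $Y$ be the total weight of tokens at regular clients, where held tokens count with factor $1$ and tokens of rank $k$ with factor $\varphi_k$. All these factors are at least $1-q$. Let $\mathcal L$ be the generator of the process, and $\mathcal L_0$ its part due to events of regular clients.

Consider a token of unit weight at a regular client. That client activates at rate $1$. By (12), the resulting copies contribute at most $u$ to $Y$. A held token therefore has drift at most $u-1$.

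For a token of rank $k$, regular senders increase the rank at rate at least $d-O(1/N)$. Deduplication can only lower its contribution. Its drift is at most
$$
u-\varphi_k-d(\varphi_k-\varphi_{k+1})+O(1/N)=-(1-u)\varphi_k+O(1/N).
$$
Summing over tokens gives $\mathcal L_0Y\le-(1-u-C/N)Y$.

**Step 2: returns to the other clients.** For $j\le m$, let $X_j$ be the total weight held or buffered at $j$. A given event sends to $j$ with probability at most $d/(N-1)$, so $\mathcal L_0X_j\le CY/N$. Choose $\varepsilon=C'/N$ with $C'$ a large constant, and put $P_j=X_j+\varepsilon Y$. Then $\mathcal L_0P_j\le0$. By concavity,
$$
\mathcal L_0P_j^\kappa\le0,\qquad \mathcal L_0Y^\kappa\le-\kappa(1-u-C/N)Y^\kappa .
$$
At an event of client $j\le m$, the new values, averaged over the recipient set, satisfy
$$
P_j'\le x_j(1+\varepsilon d)P_j+\varepsilon Y,\qquad Y'\le Y+dx_jP_j,\qquad P_k'\le P_k+\frac CN P_j\quad(k\ne j).
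$$

**Step 3: fractional moments.** Let $n_1(t)$ count the events of client 1. Define
$$U_0=x_1^{-\kappa n_1}Y^\kappa,\qquad U_j=x_1^{-\kappa n_1}P_j^\kappa,\qquad U=\sum_{j=0}^mU_j.$$
Step 2, Jensen's inequality and subadditivity of $z^\kappa$ give
$$
\begin{aligned}
\mathcal LU_1&\le CN^{-\kappa}U,\\
\mathcal LU_j&\le\big(\nu+r_j(x_j^\kappa-1)\big)U_j+CN^{-\kappa}U\qquad(2\le j\le m),\\
\mathcal LU_0&\le\big(\nu-\kappa(1-u)\big)U_0+C\sum_{j\ge1}U_j+CN^{-\kappa}U .
\end{aligned}
$$
Put $U'=U_0+A'\sum_{j\ge2}U_j$. By (10), a large constant $A'$ ensures that $\mathcal LU'\le-cU'+CU_1$ for all large $N$. For a large constant $A$, the function $V=U_1+AN^{-\kappa}U'$ then satisfies
$$\mathcal LV\le CN^{-\kappa}V.$$

**Step 4: conclusion.** For each $N$, the event rate is finite and each event multiplies $V$ by a bounded factor. Dynkin's formula therefore applies. Since $V_0\le C$, it gives $\mathbb EV_t\le C\exp(CN^{-\kappa}t)$. Also,
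$$Z_t(x)\le\sum_jP_j+\frac{Y}{1-q}\le CN\,x_1^{n_1(t)}V_t^{1/\kappa}.$$
Take logarithms and expectations, and use $\mathbb E\log V_t\le\log\mathbb EV_t$. ∎

**Lemma 5 (Matching lower bound).** *For every $\epsilon>0$ there is $\tau$ such that, for all large $N$ and all $t$,*
$$\Psi_t^0\ge-(r_c\log D+\epsilon)(t+\tau).$$

*Proof.* **Step 1: reduction to one time window.** Follow one token of unit mass held by a regular client. Let $H^N_\tau$ be the mass of its descendants held by regular clients a time $\tau$ later. This depends only on events in that window, and its law is the same for all regular clients.

Let $W_k$ be the total mass held by regular clients at time $k\tau$. Then $W_{k+1}/W_k$ is at least a convex combination of variables distributed as $H^N_\tau$. The coefficients are determined by the past, and the variables are independent of the past. Concavity gives
$$\mathbb E\log W_{k+1}\ge\mathbb E\log W_k+\mathbb E\log H_\tau^N.$$
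Since $W_0\ge1$ and $Z_t^0\ge W_{\lceil t/\tau\rceil}$, it suffices to find $\tau$ with $\mathbb E\log H^N_\tau\ge-(r_c\log D+\epsilon)\tau$ for large $N$.

**Step 2: the branching limit.** Consider a process in which tokens evolve independently. Each token activates at rate $1$, becoming one held token and $d$ tokens of rank $0$. Ranks increase at rate $d$, and a token dies at rank $L$. This process does not explode. Let $H_\tau$ be its held mass at time $\tau$, starting from one held token.

In the network, suppose that the $k$ current descendants sit at distinct regular clients. Their transition rates agree with these rates up to a total error $O(k^2/N)$. The error covers messages from an occupied client to an occupied or nonregular client, events that reach two occupied clients, repeated senders, and the $O(k/N)$ correction to each arrival rate. For fixed $\tau$, the two processes can thus be coupled to agree on $[0,\tau]$ with probability tending to one.

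The copy that never leaves the first client shows that $-\log H^N_\tau$ and $-\log H_\tau$ each lie between $0$ and $\log D$ times a Poisson$(\tau)$ variable. By uniform integrability, $\mathbb E\log H_\tau^N\to\mathbb E\log H_\tau$.

**Step 3: counting slow lineages.** Activation times in the limit, measured from the first activation, form a branching random walk. Each activation has one child after an independent $\mathrm{Exp}(1)$ delay. Each of its $d$ messages gives another such child, provided the delay is shorter than an independent copy of $\Gamma$. By (5), $\hat m(v)=M(1-v)$ for $v<1$, and $\hat m(v)=\infty$ otherwise.

Fix $u\in(\hat u,1)$, and write $\mu=\mu(u)$ and $J=J(u)$. By log-convexity and (6),
$$J=\inf_{v\ge0}\{\log\hat m(v)-v\mu\}>0.$$
Fix $0<\delta<J/2$. By Biggins' theorem, $e^{nJ+o(n)}$ activations of generation $n$ occur after time $n\mu$. The expected number after time $n(\mu+\delta)$ is at most $e^{n(J-(1-u)\delta)}$. So, with probability tending to one, $e^{nJ+o(n)}$ of them lie between these two times.

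Independently for each of them, the held copy stays idle for time $2n\delta$ with probability $e^{-2n\delta}$. The first activation occurs before time $n\delta$ with probability tending to one. For $\tau=n(\mu+2\delta)$, binomial concentration therefore gives
$$H_\tau\ge D^{-n-1}e^{n(J-2\delta)-o(n)}$$
with probability tending to one.

The Poisson bound of Step 2 makes $\tau^{-1}\log H_\tau$ uniformly integrable. Hence
$$\liminf_{n\to\infty}\frac{\mathbb E\log H_\tau}{\tau}\ge\frac{J-2\delta-\log D}{\mu+2\delta}.$$
By (6), the right side tends to $-r_c\log D$ as $\delta\downarrow0$ and then $u\downarrow\hat u$. ∎

### C.4 Main Theorems and Proofs

#### Proof of Theorem 1

Lemmas 1 and 2 give existence and positivity of $\pi$. Write $F=F_\pi$, $\alpha=\sum_i\alpha_i$ and $w_0=w^0$.

**Step 1: a virtual sequence.** Let $z_n=w^0-\eta\sum_{s=1}^nc_sg_s$. Given all marks, $g_s$ has second moment at most $G^2$. So (7), (8) and Minkowski's inequality give $\|w_n-z_n\|_2\le C\eta$. It follows that $w_n-w_{n-1}$, $w_n-z_{n-1}$ and $w_n-v_n$ all have $L^2$ norm at most $C\eta$.

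**Step 2: one-event descent.** Assumption 2 implies $\|\nabla f_i\|\le G$. Thus $Q_i=\langle\nabla F,\nabla f_i\rangle$ is bounded and Lipschitz. Condition on all marks and on the samples before event $n$. Smoothness and Step 1 give
$$
\begin{aligned}
\mathbb EF(z_n)&\le\mathbb EF(z_{n-1})-\eta\,\mathbb E\big[c_n\langle\nabla F(z_{n-1}),\nabla f_{i_n}(v_n)\rangle\big]+C\eta^2\\
&\le\mathbb EF(z_{n-1})-\eta\,\mathbb E[c_nQ_{i_n}(w_n)]+C\eta^2 .
\end{aligned}
$$

**Step 3: averaging the coefficients.** Put $\zeta_{n,i}=c_n\mathbf 1\{i_n=i\}-\alpha_i$, which has mean zero. Let $\mathcal F_s$ be generated by the marks and samples of events $1,\dots,s$. For $k<n-s$, the variable $p_{n-k,n+k}(n)\mathbf 1\{i_n=i\}$ is independent of $\mathcal F_s$. Hence (8) gives $\|\mathbb E[\zeta_{n,i}\mid\mathcal F_s]\|_2\le C\rho^{n-s}$ for $s\le n$.

Write $Q_i(w_n)$ as the constant $Q_i(w^0)$ plus the increments $Q_i(w_s)-Q_i(w_{s-1})$. The $s$-th increment is $\mathcal F_s$-measurable and has $L^2$ norm at most $C\eta$. By Cauchy–Schwarz,
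$$|\mathbb E[\zeta_{n,i}Q_i(w_n)]|\le C\eta\sum_{s\le n}\rho^{n-s}\le C\eta.$$

**Step 4: telescoping.** Since $\sum_i\alpha_iQ_i=\alpha\|\nabla F\|^2$, we obtain
$$\mathbb EF(z_n)\le\mathbb EF(z_{n-1})-\alpha\eta\,\mathbb E\|\nabla F(w_n)\|^2+C\eta^2.$$
Summing over $n$ proves (3). ∎

#### Proof of Theorem 2

Let $\theta=\log M(\hat u)/\log D\in(0,1]$. Then
$$D^{-\theta}=1/M(\hat u),\qquad \theta r_c\log D=1-\hat u.$$

**Part (i).** Take $x_1=1/D$ and $x_i=e^h/D$ for all $i\ne1$. For small $h>0$, we have $(e^h/D)^\theta=1/M(u)$ with $u$ slightly above $\hat u$. At $h=0$, condition (11) for the vector $x^\theta$ says exactly that $r_1<r_c$ and $r_1<r_j$ for $2\le j\le m$. It therefore persists for some fixed $h>0$.

Write $\Delta=\log N+tN^{-\kappa}$. Lemmas 3(c) and 4 give the last inequality in
$$
-r_1t\log D\le\Psi_t^0\le\Psi_t(x)\le-r_1t\log D+C\Delta .
$$
The first inequality comes from the token that never leaves client 1.

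Lemma 3(a) now gives $h\sum_{i\ne1}I_i(t)\le C\Delta$, and Lemma 3(b) gives $\sum_iI_i(t)\ge r_1t-C\Delta$. Also $I_1(t)\le r_1t$, because $c_s(t)\le1$. These three bounds prove (4). Letting $t\to\infty$ gives $\pi_1=1-O(N^{-\kappa})$.

For the explicit exponent when $m=1$, repeat the argument with $\theta=1$ and with $u_*$ in place of $\hat u$. The stated inequality is (10) at $h=0$, so (10) holds for small $h>0$.

**Part (ii).** Let $h=(1-r_c/r_1)\log D>0$. Take $x_j=e^h/D$ for $j\le m$, and $x_i=1/D$ otherwise. Then $r_j\log x_j^\theta\le\hat u-1$ for all $j\le m$, with equality for $j=1$.

An arbitrarily small increase of $x_1$ makes (11) hold for $x^\theta$ with $u=\hat u$. Since $\Psi_t$ is increasing in $x_1$, Lemmas 3(c) and 4 show that, for every $\epsilon>0$ and all large $N$,
$$
\Psi_t^0\le\Psi_t(x)\le-(r_c\log D-\epsilon)t+C\log N .
$$
Lemmas 3(a), 3(b) and 5 now give
$$
\lim_{t\to\infty}\frac1t\sum_{j\le m}I_j(t)\le\frac{2\epsilon}h,\qquad \lim_{t\to\infty}\frac1t\sum_iI_i(t)\ge r_c-\frac{\epsilon}{\log D}.
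$$
Hence $\pi_1+\dots+\pi_m\to0$. The regular clients have equal weights by symmetry, which completes the proof. ∎

#### Proof of Theorem 3

Write $r=r_1$. Constants here may depend on the network but not on $r$. Use weights $x_1=1/D$ and $x_i=e^h/D$ for $i\ne1$. Let $X$ be the weight held by client 1. Let $W$ be the weight of all other tokens, including those in its buffer. Let $\mathbb E_0$ and $\mathcal L_0$ refer to the dynamics with the clock of client 1 stopped.

**Step 1: decay while client 1 is idle.** First take $h=0$, and consider a token at a client $j\ne1$. With probability bounded below, the events of the next unit of time carry a copy along a shortest path from $j$ to client 1, after which the last sender writes to client 1 again. This deletes at least a fraction $D^{-N}$ of the token's mass. A token already in the buffer of client 1 is deleted when its sender writes there again. Thus $\mathbb E_0W_1\le(1-c)W_0$ from every state.

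Taking $h>0$ adds at most $\mathbb E(e^{hn}-1)W_0$ to this bound, where $n$ is the Poisson number of events in the interval. So there are fixed $h,\gamma>0$ with $\mathbb E_0W_t\le Ce^{-2\gamma t}W_0$. Define the function of the initial state
$$Y=\int_0^\infty e^{\gamma t}\,\mathbb E_0W_t\,dt.$$
It satisfies $cW\le Y\le CW$ and $\mathcal L_0Y=-\gamma Y-W$. Also $\mathcal L_0X=0$.

**Step 2: events of client 1.** After such an event, $X'\le(X+CY)/D$ and $Y'\le C(X+Y)$. For $V=D^{n_1(t)}(X+ArY)$, this gives
$$
\mathcal LV\le D^{n_1(t)}\big[CrY+CAr^2(X+Y)-A\gamma rY\big].
$$
For a large constant $A$ and all small $r$, we get $\mathcal LV\le Cr^2V$. As in Step 4 of Lemma 4,
$$\limsup_{t\to\infty}\Psi_t(x)/t\le-r\log D+Cr^2.$$
Since $\Psi_t^0\ge-rt\log D$, Lemma 3 yields $\lim_t t^{-1}\sum_{i\ne1}I_i(t)\le Cr^2$ and $\lim_t t^{-1}\sum_iI_i(t)\ge r-Cr^2$. Hence $1-\pi_1=O(r)$. ∎

#### Proof of Proposition 4

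Merging a message early gives the same $S$ and $v_n$ at the recipient's next event as keeping it in the buffer. The rule is therefore equivalent to never deleting. The proofs of Lemmas 1 and 2 and of Theorem 1 apply unchanged.

The total mass is now always $N$. A token drawn by mass can thus be generated by choosing a uniform initial token and following a uniform copy at each split. Its location is a continuous-time Markov chain. At client $i$, it takes a step at rate $r_i$, with transition matrix $(\mathrm{Id}+d\,\Pi)/D$.

The influence $I_i(t)$ is the expected number of steps that this chain takes from $i$ by time $t$. The long-run proportions of these steps are the stationary distribution of $(\mathrm{Id}+d\,\Pi)/D$, which is that of $\Pi$. For uniform gossip, $\Pi$ is doubly stochastic, so $\pi_i=1/N$. ∎
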